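# High-Accuracy Lagrangian Bounds Can Require a Number of Decomposition Rounds Exponential in the Number of Stages

Claude

*Autonomous unpublished manuscript*

Research Report

**Abstract**

This paper studies how many rounds of parallel work on the scenarios are needed to compute the Lagrangian dual bound of a multistage stochastic integer program. We allow any randomized method in which each scenario is held by its own worker, and we limit only the total communication. Consider programs with $T$ stages, at most $n$ binary variables and $n$ outcomes per stage, and bounded objective values and optimal multipliers. Fix a small $\delta>0$, let $n$ be large and $T\le n^{\delta/2}$, and allow about $2^{n^\delta}$ bits of communication. We prove that the worst-case number of rounds for accuracy $n^{-T}$ is $n^{\Theta(T)}$. Hence no method with polynomial communication reaches accuracy $\varepsilon$ in a number of rounds polynomial in $\log(1/\varepsilon)$ and the number of linking variables of one scenario. The lower bound extends to multistage linear programs, and to compactly described integer programs accessed through a subproblem solver.

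## 1 Introduction

### 1.1 Motivation

Consider a stochastic program on a scenario tree with $T\ge2$ stages, whose leaves $i=1,\dots,m$ have probabilities $\pi^i$:

$$
\begin{array}{ll}
\max & \sum_{i=1}^m \pi^i c^i(p^i)\\
\text{s.t.} & p^i\in P^i,\qquad i=1,\dots,m,\\
& (p^1,\dots,p^m)\in V .
\end{array}\tag{1}
$$

The vector $p^i=(p^{i1},\dots,p^{i,T-1})\in\{0,1\}^d$ lists the *linking variables* of scenario $i$, at most $n$ for each stage. The last-stage variables have been optimized out, so $c^i$ may be any function on the finite set $P^i$. The nonanticipativity subspace $V$ requires $p^{it}=p^{i't}$ whenever scenarios $i$ and $i'$ pass through the same node at stage $t$.

Let $V^\perp$ consist of the vectors $x$ such that $\sum_{i\text{ below }v}\pi^ix^{it}=0$ for every $t<T$ and every stage-$t$ node $v$. Relaxing nonanticipativity gives the Lagrangian bound

$$
f^{\inf}:=\min_{x\in V^\perp}f(x),\qquad f(x):=\sum_{i=1}^m\pi^if^i(x^i),\qquad f^i(x^i):=\max_{p\in P^i}\{c^i(p)-\langle x^i,p\rangle\}.\tag{2}
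$$

We have $f(x)\ge$ the optimal value of (1) for every $x\in V^\perp$. To give absolute errors a meaning, call a program *normalized* if it is feasible, $|c^i|\le1$ for all $i$, and (2) has a minimizer with all entries in $[-2,2]$.

De Oliveira and Eckstein [7] proposed a disaggregate bundle method for (2), aimed at problems with many stages and expensive scenario subproblems. The subproblems can be solved concurrently. With enough processors, the time spent on them is therefore governed by the number of *rounds*, that is, of successive batches of subproblem solves. The same is true of dual decomposition [6] and of progressive hedging and its variants [19, 4].

Standard techniques give three kinds of guarantee for accuracy $\varepsilon$.

- Progressive hedging on the convexified problem is a form of ADMM. Its averaged iterates need a number of rounds polynomial in $d$ and $1/\varepsilon$ [12].
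- Path following with one barrier per scenario needs about $\sqrt{md}$ rounds for each digit of accuracy [17].
- Nesting a cutting-plane method along the tree gives a bound independent of $m$ and polylogarithmic in $1/\varepsilon$, but exponential in $T$ (see Proposition 3.5).

One would like to combine their advantages and use a number of rounds polynomial in $d$ and $\log(1/\varepsilon)$. This is possible for two stages. The scenarios of a multistage problem interact only through a shallow tree, so one might hope that a good enough master problem achieves it in general. We show that no master problem does.

### 1.2 Proof features and related literature

The closest earlier results are lower bounds for parallel convex optimization [16, 5, 8] and for minimizing sums of convex functions [1, 22]. These constructions hide one new direction per round, so the dimension of their hard functions is at least the number of rounds. They cannot exclude a bound polynomial in $d$. Our bound is superpolynomial in $d$. It also places no restriction on the content of messages, a kind of result that Arjevani and Shamir [1] ask for in their consensus setting. Reductions from communication problems were used in [2] to bound the rounds needed for low-dimensional linear programs.

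If one counts total oracle calls instead of rounds, Dong et al. [9] show that a number nearly linear in the total dimension of the subproblems suffices. The obstacle we identify concerns the order in which the calls must be made.

Other forms of exponential growth are known in stochastic programming. Sample-size estimates grow exponentially with the number of stages [21]. Iteration bounds for dual dynamic programming grow exponentially with the state dimension [14, 24, 15], and [24] gives lower bounds for that family of algorithms. In our setting the entire tree is available, and every scenario may be processed in every round.

The proof uses three borrowed ideas. We encode pointer chasing, the standard source of round lower bounds in communication complexity [18, 23]. We fold a long chain of pointers into a shallow tree by guessing intermediate values, as in Savitch's theorem [20]. We use an error-correcting code to control fractional solutions, in the spirit of no-signaling proof systems [13].

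These ideas do not suffice by themselves. The Lagrangian relaxation sees only averages of encoded pointers, and the natural inequality for one link of the chain multiplies the error in such an average by a factor greater than one. Over a long chain these factors compound. The new ingredient is a rule that routes each pointer to a subtree according to one of its code symbols. Most erroneous pointers then miss the subtree that handles the correct one. This keeps the error factor of an entire subtree below two, whatever the length of the chain inside it.

### 1.3 Contributions

All results below concern the worst case over normalized programs. The lower bounds allow randomized methods that succeed with probability $2/3$. Section 2.1 defines the methods precisely.

- **Stages.** Fix $\delta\in(0,1/3)$, let $n$ be large, and let $2\le T\le n^{\delta/2}$. Suppose there are at most $n$ outcomes per stage and at most $2^{\lceil n^\delta\rceil}$ bits of communication. The number of rounds needed for accuracy $n^{-T}$ lies between $n^{(1/3-\delta)(T-1)}$ and $n^{(1+\delta)(T-1)}$ (Corollary 3.6).

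- **Scenarios and accuracy.** Allow any fixed power of $m$ bits. There are programs on binary trees, with $d$ and $T$ polylogarithmic in $1/\varepsilon$ and with $m\ge1/\varepsilon$, that need at least $\max\{m^{1/3-\delta},\varepsilon^{-1/2+\delta}\}$ rounds (Corollary 3.7). This rules out linear convergence with $\mathrm{poly}(d,T)$ rounds per digit. It also rules out an error of $\mathrm{poly}(d,T)\,k^{-\alpha}$ after $k$ rounds for any $\alpha>2$.

- **Small subproblems.** For methods that access scenarios through a subproblem solver, the lower bounds hold on programs whose scenarios are 0–1 linear programs of size polynomial in $n$ and $T$ (Theorem 3.4(b)). The budget then counts solver calls.

- **Convex problems.** The hard programs have relatively complete recourse and no duality gap. The communication lower bound also holds for multistage linear programs (Corollary 3.8).

The constants $1/3$ and $1$ in the first item do not match, so we determine the exponent only up to a constant factor.

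## 2 Preliminary results

### 2.1 Decomposition methods

The tree, its probabilities and a random seed are public. Worker $i$ holds $(P^i,c^i)$. In our hard programs the sets $P^i$ are public too.

A *communication method* proceeds in rounds. In each round all workers simultaneously publish bit strings. Each string may be any function of the worker's data, the seed, and the strings of earlier rounds. The lengths of the strings are determined by the seed and the earlier rounds, and may be zero. The method has *budget* $B$ if the lengths always sum to at most $B$ over the whole run. Its output is any function of the seed and the published strings.

Computation is free in this model. A master problem of any kind is allowed, since every worker can solve it from the published information.

An *oracle method* sees $c^i$ only through the following oracle:

$$
\varphi:P^i\to\mathbb R\quad\longmapsto\quad\big(p,\ c^i(p)\big),\qquad p\text{ the lexicographically first maximizer of }c^i-\varphi .\tag{3}
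$$

A linear $\varphi$ gives the subproblem in (2), and a quadratic $\varphi$ gives the subproblem of progressive hedging. In each round, a worker may make several calls. It chooses each one using the seed, all answers from earlier rounds, and its own answers in the current round. The number of calls allotted to each worker is determined by the seed and the earlier rounds. The budget $B$ bounds the sum of these allotments, whatever the answers are.

The algorithm of [7] fits both descriptions, with each batch of subproblems in its oracle management routine forming a round. An exact answer is a valid answer for an inexact oracle, so on-demand accuracy is covered as well.

A method *has accuracy* $\varepsilon$ on a family of programs if, on each of them, its output is within $\varepsilon$ of $f^{\inf}$ with probability at least $2/3$. Rounds are counted in the worst case.

### 2.2 Codes and pointer chasing

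For words $u,u'$ of length $L$, let $\Delta(u,u')$ be the fraction of positions in which they differ. The first lemma is a form of the Gilbert–Varshamov bound.

**Lemma 2.1.** *Let $N\ge4$ be a power of two, let $M=N^r$ with $r\ge1$ an integer, and let $L\ge3N\ln M$ be an integer. There is a linear code $\mathcal C\subset\mathbb F_N^L$ with $M$ words such that $\Delta(u,u')\ge1-2/N$ for all distinct $u,u'\in\mathcal C$.*

*Proof.* Choose an $L\times r$ matrix uniformly at random. The number of zeros in the image of a fixed nonzero vector is binomial with mean $L/N$. By the Chernoff bound, it exceeds $2L/N$ with probability at most $e^{-L/(3N)}\le1/M$. There are only $M-1$ nonzero vectors, so for some matrix this happens for none of them. That matrix is injective, and its range is the required code. □

The next lemma is a many-player version of the pointer-chasing bound [18, 23]. We prove the form that we need.

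**Lemma 2.2.** *Let $\mathcal C$ have $M\ge50R^2B$ elements, let $\mathcal C^+$ contain exactly half of them, and fix $\kappa_0\in\mathcal C$. For $j=1,\dots,R$, player $j$ holds a uniformly random function $F_j:\mathcal C\to\mathcal C$, and these functions are independent. Put $\kappa_j=F_j(\kappa_{j-1})$. A communication method among the players with budget $B$ and at most $R-1$ rounds decides whether $\kappa_R\in\mathcal C^+$ with probability at most $3/5$.*

*Proof.* We may fix the seed and assume that there are exactly $R-1$ rounds. Let $Z_j$ consist of $\kappa_1,\dots,\kappa_j$ and the messages of the first $j$ rounds. An event $\{Z_j=z\}$ is an intersection of events that each involve one function. The functions are therefore independent conditionally on $Z_j$.

Let $\theta_j$ be the expected total variation distance between the uniform law and the law of $\kappa_{j+1}$ given $Z_j$. Then $\theta_0=0$.

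Fix $1\le j\le R-1$, and let $Y$ consist of $Z_{j-1}$ and the round-$j$ message of player $j+1$. The remaining parts of $Z_j$, including $\kappa_j$, are functions of $Z_{j-1}$ and the other players' data. Conditional independence gives two facts:

- the law of $F_{j+1}$ given $Z_j$ equals its law given $Y$;
- the law of $\kappa_j$ given $Y$ equals its law given $Z_{j-1}$.

Let $\tau(Y,u)\in[0,1]$ be the total variation distance from uniform of the law of $F_{j+1}(u)$ given $Y$. The two facts imply

$$
\theta_j=\mathbb E\,\tau(Y,\kappa_j)\le\theta_{j-1}+\frac1M\sum_{u\in\mathcal C}\mathbb E\,\tau(Y,u).
$$

Write $I$ for mutual information in nats. By the inequalities of Pinsker and Jensen, and the independence of the values $F_{j+1}(u)$,

$$
\frac1M\sum_u\mathbb E\,\tau(Y,u)\le\Big(\frac1{2M}\sum_uI\big(F_{j+1}(u);Y\big)\Big)^{1/2}\le\Big(\frac{I(F_{j+1};Y)}{2M}\Big)^{1/2}.
$$

The function $F_{j+1}$ is independent of $\kappa_1,\dots,\kappa_{j-1}$, and the rest of $Y$ takes at most $2^B$ values. Hence $I(F_{j+1};Y)\le B$.

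It follows that $\theta_{R-1}\le R\sqrt{B/(2M)}\le1/10$. The output is determined by $Z_{R-1}$, so it is correct with probability at most $1/2+1/10$. □

## 3 A family of programs that forces many rounds

### 3.1 Defining the programs

Fix integers $T\ge2$ and $B\ge1$, and a power of two $q\ge2$. Set

$$
h=T-1,\qquad R=q^h,\qquad N=8q,\qquad \eta=\frac2N=\frac1{4q},\qquad \lambda=\tfrac12(4q)^{-2h}.
$$

Let $M$ be the smallest power of $N$ with $M\ge50R^2B$. Let $L$ be the smallest power of two with $L\ge3N\ln M$. Take a code $\mathcal C$ from Lemma 2.1, an additive subgroup $\mathcal C^+\subset\mathcal C$ of index two, and a word $\kappa_0\in\mathcal C$.

**The tree.** Each node at stages $1,\dots,h$ has $qLN$ equally likely children. They are labeled by triples

$$
(s,a,b)\in\{1,\dots,q\}\times\{1,\dots,L\}\times\mathbb F_N .
$$

Thus $m=(qLN)^h$. If the labels leading to a stage-$t$ node $v$ have first entries $s_1,\dots,s_{t-1}$, its *offset* is

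$$
o_v=\sum_{t'=1}^{t-1}(s_{t'}-1)\,q^{h-t'}.
$$

The *index* of a leaf $w$ is $o_w+1\in\{1,\dots,R\}$.

**Decisions.** A decision at a nonleaf node is either *idle* or a tuple $(u_0,\dots,u_q)$ of words of $\mathcal C$. We encode a tuple by the bits $p_{sab}$, for $s=0,\dots,q$, where $p_{sab}=1$ exactly when the $a$th symbol $u_s(a)$ equals $b$. The idle decision is encoded by $p=0$. Since $M\le400q^{2T}B$ and $L\le48q\ln M$, the number of variables per stage is

$$
n=(q+1)LN\le576\,q^3\ln(400\,q^{2T}B).\tag{4}
$$

The number $qLN$ of outcomes per stage is smaller than $n$.

**Constraints.** The root must choose a tuple with $u_0=\kappa_0$. The decision at a node passes *tasks* to its children by the following routing rule:

> The child $(s,a,b)$ receives the task $(u_{s-1},u_s)$ if the decision is a tuple with $u_{s-1}(a)=b$. Otherwise it receives no task.

A nonleaf child without a task must be idle. A nonleaf child with task $(u,u')$ must choose a tuple whose first word is $u$ and whose last word is $u'$. We call decisions obeying these rules *admissible*. The set $P^i$ consists of the sequences of admissible decisions along the path to leaf $i$. Every admissible partial sequence can be continued, so recourse is relatively complete.

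**Objective.** The root earns a reward of $\lambda$ if its last word belongs to $\mathcal C^+$. A leaf of index $j$ with task $(u,u')$ pays a penalty $Q_j(u,u')\in\{0,1\}$, and a leaf without a task pays nothing. The value $c^i(p^i)$ is the reward minus the penalty of leaf $i$.

The penalties are the only private data. We use two families.

- In the *table family*, the data are functions $F_1,\dots,F_R:\mathcal C\to\mathcal C$, and $Q_j(u,u')=1$ exactly when $u'\ne F_j(u)$. We put $\kappa_j=F_j(\kappa_{j-1})$.
- In the *compact family*, the data are words $\kappa_1,\dots,\kappa_R\in\mathcal C$, and $Q_j(u,u')=1$ exactly when $u=\kappa_{j-1}$ and $u'\ne\kappa_j$.

In both families,

$$
Q_j(\kappa_{j-1},u')=0\iff u'=\kappa_j .\tag{5}
$$

Membership in $\mathcal C$ and in $\mathcal C^+$ can be tested by parity checks. In the compact family, feasibility, reward and penalty are therefore computed by Boolean circuits of size polynomial in $n$ and $T$. Linearizing each gate with an auxiliary last-stage variable expresses each scenario as a 0–1 linear program of polynomial size.

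Let $\chi=1$ if $\kappa_R\in\mathcal C^+$, and $\chi=0$ otherwise. We will show that $f^{\inf}=\lambda\chi$.

### 3.2 An optimality certificate

For a stage-$t$ node $v$ with $t\le h$, define its *reference words*

$$
\kappa_{v,s}=\kappa_{\,o_v+sq^{h-t}},\qquad s=0,\dots,q .
$$

Let $w$ be the child $(s,a,b)$ of $v$. The pair $(\kappa_{v,s-1},\kappa_{v,s})$ equals $(\kappa_{w,0},\kappa_{w,q})$ if $w$ is not a leaf. It equals $(\kappa_{j-1},\kappa_j)$ if $w$ is a leaf of index $j$.

Call the root *live*. Call the child $(s,a,b)$ of $v$ live if $v$ is live and $b=\kappa_{v,s-1}(a)$.

Let each live nonleaf node choose its reference words, and let all other nonleaf nodes be idle. This policy is feasible for (1), and by (5) it incurs no penalty. Its value is $\lambda\chi$, so

$$
f^{\inf}\ge\text{optimal value of (1)}\ge\lambda\chi .\tag{6}
$$

For the reverse inequality we construct multipliers. Define linear functions of the decision $p$ at $v$ by

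$$
E_{v,s,a}(p)=\sum_{b\ne\kappa_{v,s}(a)}p_{sab},\qquad D_{v,s}(p)=\frac1L\sum_{a=1}^LE_{v,s,a}(p).
$$

Both vanish on the idle decision. On a tuple, $E_{v,s,a}$ indicates whether $u_s(a)\ne\kappa_{v,s}(a)$, and $D_{v,s}=\Delta(u_s,\kappa_{v,s})$.

Put $\rho=1+2\eta$, so that $\rho^q\le e^{1/2}<2$. Give the root the weight $\beta_{\rm root}=2\lambda=(2qN)^{-h}$. For the child $w=(s,a,b)$ of $v$, set

$$
\beta_w=\begin{cases}qN\rho^{\,q-s}\beta_v&\text{if }w\text{ is live},\\0&\text{otherwise}.\end{cases}
$$

Weights grow by a factor of at most $2qN$ per stage, so they all lie in $[0,1]$. To the same child associate the linear function

$$
\psi_w(p)=\beta_w\big[\,2D_{v,s-1}(p)-D_{v,s}(p)-(1-2\eta)E_{v,s-1,a}(p)\,\big]\tag{7}
$$

of its parent's decision. Finally, let $\bar\psi_v$ be the average of $\psi_w$ over the children $w$ of $v$.

**Lemma 3.1.** *For every nonleaf node $v$,*

$$
\bar\psi_v=\beta_v\big[\rho^qD_{v,0}-D_{v,q}\big].\tag{8}
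$$

*Proof.* Both sides vanish if $v$ is not live. Otherwise, $v$ has exactly one live child for each pair $(s,a)$. The average of $E_{v,s-1,a}$ over $a$ is $D_{v,s-1}$, and $2-(1-2\eta)=\rho$. Therefore

$$
\bar\psi_v=\frac1{qLN}\sum_{s=1}^qqN\rho^{\,q-s}\beta_v\,L\,\big[\rho D_{v,s-1}-D_{v,s}\big],
$$

and the sum telescopes. □

This calculation is the purpose of the routing rule. In (7), the error in a child's input word carries the factor $2$. After averaging over the positions $a$, it carries only the factor $1+2\eta$, and $q$ such factors multiply to less than $2$. The next lemma shows that the code justifies the subtracted term in (7).

**Lemma 3.2.** *The following inequalities hold.*

*(i) For each admissible root decision $p$, the reward plus $\bar\psi_{\rm root}(p)$ is at most $\lambda\chi$.*

*(ii) Let $w$ be a nonleaf child of $v$, let $p$ be any decision at $v$, and let $p'$ be admissible at $w$ after $p$. Then $\bar\psi_w(p')\le\psi_w(p)$.*

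*(iii) Let $w$ be a leaf and let $p$ be any decision at its parent. Then minus the penalty of $w$ is at most $\psi_w(p)$.*

*Proof.* At the root $u_0=\kappa_0$, so (8) gives $\bar\psi_{\rm root}(p)=-2\lambda\Delta(u_q,\kappa_R)$. If $u_q=\kappa_R$, this is zero and the reward is $\lambda\chi$. Otherwise it is at most $-2\lambda(1-\eta)\le-\lambda$, while the reward is at most $\lambda$. This proves (i).

If $w$ is not live, then $\psi_w=0$, and also $\bar\psi_w=0$ when $w$ is not a leaf. Both (ii) and (iii) are then immediate. So let $w=(s,a,b)$ be a live child of $v$, which means that $b=\kappa_{v,s-1}(a)$.

Suppose first that $w$ receives no task. We claim that $\psi_w(p)\ge0$. This is clear if $p$ is idle. Otherwise $u_{s-1}(a)\ne\kappa_{v,s-1}(a)$, so $E_{v,s-1,a}(p)=1$. Moreover, $u_{s-1}$ and $\kappa_{v,s-1}$ are distinct codewords, so $D_{v,s-1}(p)\ge1-\eta$. Hence

$$
\psi_w(p)\ge\beta_w\big[2(1-\eta)-1-(1-2\eta)\big]=0 .
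$$

A child without a task is idle or pays no penalty, so the left sides in (ii) and (iii) are zero, as required.

Suppose now that $w$ receives the task $(u,u')$. Then $E_{v,s-1,a}(p)=0$, and

$$
\psi_w(p)=\beta_w\big[2\Delta(u,\kappa_{v,s-1})-\Delta(u',\kappa_{v,s})\big].\tag{9}
$$

If $w$ is not a leaf, then $p'$ has first word $u$ and last word $u'$. Applying (8) at $w$ and using $\rho^q<2$ gives (ii).

If $w$ is a leaf of index $j$, the reference words in (9) are $\kappa_{j-1}$ and $\kappa_j$. There are three cases.

- If $u\ne\kappa_{j-1}$, then (9) is at least $\beta_w[2(1-\eta)-1]\ge0$.
- If $u=\kappa_{j-1}$ and $u'=\kappa_j$, then (9) is zero.
- If $u=\kappa_{j-1}$ and $u'\ne\kappa_j$, then the penalty is $1$ by (5), and (9) is at least $-\beta_w\ge-1$.

In each case (iii) holds. □

**Proposition 3.3.** *Every program in either family is normalized, has no duality gap, and satisfies $f^{\inf}=\lambda\chi$.*

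*Proof.* Let $v_1,\dots,v_T$ be the path to leaf $i$. For $t=1,\dots,h$, let $x^{it}$ be the coefficient vector of the linear function $\psi_{v_{t+1}}-\bar\psi_{v_t}$. These vectors average to zero over the scenarios below any stage-$t$ node, so $x\in V^\perp$.

The coefficients in (7) lie in $[-1,1]$, and so do those of the averages $\bar\psi_v$. Thus the entries of $x$ lie in $[-2,2]$.

For $p=(p^1,\dots,p^h)\in P^i$, regrouping terms gives

$$
\begin{aligned}
c^i(p)-\langle x^i,p\rangle={}&\big[\text{reward}+\bar\psi_{v_1}(p^1)\big]+\sum_{t=1}^{h-1}\big[\bar\psi_{v_{t+1}}(p^{t+1})-\psi_{v_{t+1}}(p^t)\big]\\
&+\big[-\text{penalty}-\psi_{v_T}(p^h)\big].
\end{aligned}
$$

By Lemma 3.2, the first bracket is at most $\lambda\chi$ and all the others are nonpositive. Hence $f(x)\le\lambda\chi$. Together with (6), this shows that $x$ is optimal and that the duality gap is zero. Finally, $-1\le c^i\le\lambda$. □

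### 3.3 Lower bound result

**Theorem 3.4.** *Let $T\ge2$ and $B\ge1$ be integers, let $q\ge2$ be a power of two, and put*

$$
\varepsilon=\tfrac15(4q)^{-2(T-1)}.
$$

*The programs of Section 3.1 are normalized, have relatively complete recourse, and have no duality gap. They have at most $576\,q^3\ln(400\,q^{2T}B)$ variables and outcomes per stage. Moreover:*

*(a) Every communication method with budget $B$ and accuracy $\varepsilon$ on the table family uses at least $q^{T-1}$ rounds.*

*(b) Every oracle method with budget $B$ and accuracy $\varepsilon$ on the compact family uses at least $q^{T-1}$ rounds.*

*Proof.* The properties of the programs were established in Section 3.1 and Proposition 3.3. Since $\varepsilon<\lambda/2$, an estimate of $f^{\inf}$ within $\varepsilon$ determines $\chi$.

For (a), choose the tables independently and uniformly. Merge all workers of index $j$ into one player, who holds $F_j$. A method with at most $R-1$ rounds would determine $\chi$ with probability at least $2/3$, contradicting Lemma 2.2.

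For (b), choose $\kappa_1,\dots,\kappa_R$ independently and uniformly. Fix the seed of a method with at most $R-1$ rounds. The *null answer* to a call is the answer that (3) would give if the penalty were deleted. It does not depend on the private data.

Say that a call by a worker of index $j$ *hits* if, in its null answer, the leaf receives a task with first word $\kappa_{j-1}$. If a call does not hit, the point in its null answer incurs no penalty. The penalty can only lower the values of other points, so the null answer is also the true answer.

Consider a modified run. In round $k$, workers of index $j\le k$ receive true answers, and workers of index $j>k$ receive null answers. By induction, the first $k$ rounds of this run are determined by $\kappa_1,\dots,\kappa_k$.

The calls made in round $k$ by a worker of index $j>k$ depend only on earlier rounds and on its own null answers. They are thus determined by $\kappa_1,\dots,\kappa_{k-1}$, and are independent of $\kappa_{j-1}$. Each of these calls hits with probability at most $1/M$, and the expected number of hits among them, over all rounds, is at most $B/M$.

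If there is no such hit, the modified run coincides with the true run. The output of the modified run is independent of $\kappa_R$. The true run therefore determines $\chi$ with probability at most $1/2+B/M<2/3$. □

**Remark 1** (Computing multipliers). Finding a point $x\in V^\perp$ with $f(x)\le f^{\inf}+\varepsilon/2$ is essentially as hard. Given $x$, one more round suffices to evaluate $f(x)$. In the oracle model this takes $m$ calls. In the communication model, each worker reports the difference between $f^i(x^i)$ and its public, penalty-free counterpart. This difference lies in $[-1,0]$, so $\lceil\log_2(2/\varepsilon)\rceil$ bits per worker give it to within $\varepsilon/2$.

**Remark 2** (Grouping scenarios). Suppose each worker holds all scenarios below one node of stage $t+1$, where $1\le t\le h$. Let $F_j$ be the identity unless $j$ is a multiple of $q^{h-t}$, and choose the remaining tables at random. Each worker then holds exactly one random table, and the proof of (a) gives a lower bound of $q^t$ rounds.

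### 3.4 An upper bound and the resulting growth rates

The following proposition applies the center-of-gravity method recursively. The technique is standard. We include the argument to show that errors only add from one stage to the next.

**Proposition 3.5.** *Let $0<\varepsilon\le1$ and $K=\lceil3n\ln(2nT/\varepsilon)\rceil$. A deterministic communication method computes a number in $[f^{\inf},f^{\inf}+\varepsilon]$ for every normalized program in at most $K^{T-1}$ rounds. Each worker sends $O(nT\log(nT/\varepsilon))$ bits per round.*

*Proof.* After adding variables fixed at zero, we may assume that each stage has exactly $n$ variables. Define the concave functions

$$
\phi^i(z)=\min_{\|x\|_\infty\le2}\{f^i(x)+\langle x,z\rangle\},\qquad z\in[0,1]^d .
$$

We first claim that

$$
f^{\inf}=\max\Big\{\sum_i\pi^i\phi^i(z^i)\ :\ z\in V,\ 0\le z\le1\Big\}.\tag{10}
$$

Substituting a minimizer of (2) with entries in $[-2,2]$ shows that the right side is at most $f^{\inf}$. Conversely, by linear programming duality [10], $f^{\inf}$ is the value of (1) after each $P^i$ is replaced by its convex hull and each $c^i$ by its concave envelope. That envelope is $\inf_x\{f^i(x)+\langle x,\cdot\rangle\}\le\phi^i$, which proves (10).

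For leaf $i$, put $W_i=\phi^i$. For a nonleaf node $v$, let $y$ denote the decisions of its ancestors and put

$$
W_v(y)=\max_{z\in[0,1]^n}U_v(y,z),
$$

where $U_v$ is the conditional expectation of $W_w$ over the children $w$ of $v$. By (10), $W_{\rm root}=f^{\inf}$.

A *$\sigma$-cut* for a function $W$ at $y$ is an affine function $\ell\ge W$ with slopes in $[-2,2]$ and $\ell(y)\le W(y)+\sigma$. Let $\sigma=\varepsilon/T$. We show by backward induction on $t$ that the workers below a stage-$t$ node $v$ can produce a $(T-t+1)\sigma$-cut for $W_v$, at any given point, in $K^{T-t}$ rounds. The case $t=1$ is the proposition.

At a leaf, the worker minimizes $f^i(x)+\langle x,y\rangle$ over a grid of spacing at most $\sigma/(2d)$ in $[-2,2]^d$. This function is $1$-Lipschitz in the $\ell_1$ norm, so the grid loses at most $\sigma/2$. The worker sends the minimizer $x$ and the value $f^i(x)$, rounded up to a multiple of $\sigma/2$. These define a $\sigma$-cut and use the stated number of bits.

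Now let $v$ be a nonleaf node, put $\sigma'=(T-t)\sigma$, and start from $S_0=[0,1]^n$. For $k=1,\dots,K$, let $z_k$ be the centroid of $S_{k-1}$. Query all children concurrently and average their cuts, obtaining a $\sigma'$-cut $\ell_k$ for $U_v$ at $(y,z_k)$. In particular,

$$
\ell_k(y,z_k)\le W_v(y)+\sigma' .
$$

If $\ell_k(y,\cdot)$ is constant, it is already a suitable cut for $W_v$. Otherwise set

$$
S_k=\{z\in S_{k-1}:\ell_k(y,z)\ge\ell_k(y,z_k)\}.
$$

A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume [11]. Thus $S_K$ has volume less than $\gamma^n$, where $\gamma=\sigma/(2n)$.

Let $z^*$ maximize $\min_k\ell_k(y,\cdot)$ over $S_0$. The cube $z^*+\gamma(S_0-z^*)$ has volume $\gamma^n$, so it contains a point $z'$ removed at some step $k$. For that $k$,

$$
\ell_k(y,z^*)\le\ell_k(y,z')+2n\gamma\le W_v(y)+\sigma'+\sigma .
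$$

By the minimax theorem, some convex combination $\ell$ of the $\ell_k$ satisfies $\max_{z\in S_0}\ell(y,z)\le W_v(y)+\sigma'+\sigma$. The affine function $y'\mapsto\max_{z\in S_0}\ell(y',z)$ is the required cut. □

**Corollary 3.6.** *Fix $\delta\in(0,1/3)$, let $n$ be sufficiently large in terms of $\delta$, and let $2\le T\le n^{\delta/2}$. Consider normalized programs with $T$ stages and at most $n$ variables and $n$ outcomes per stage. Among communication methods with budget $2^{\lceil n^\delta\rceil}$ and accuracy $n^{-T}$, the least worst-case number of rounds lies between*

$$
n^{(1/3-\delta)(T-1)}\qquad\text{and}\qquad n^{(1+\delta)(T-1)} .
$$

*The lower bound also holds for oracle methods with the same budget.*

*Proof.* Let $q$ be the smallest power of two with $q\ge n^{1/3-\delta}$, and let $B=2^{\lceil n^\delta\rceil}$. For large $n$ we have $\ln(400q^{2T}B)\le2n^\delta$, so the bound in (4) is at most $9216\,n^{1-2\delta}\le n$. Also $(4q)^2\le n$, so the accuracy in Theorem 3.4 is at least $n^{-T}$. That theorem gives the lower bound.

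In Proposition 3.5 with $\varepsilon=n^{-T}$, we have $K=O(nT\log n)\le n^{1+\delta}$. Since $m\le n^{T-1}$, the total communication is $n^{O(T)}\le B$. □

**Corollary 3.7.** *Fix $\delta\in(0,1/3)$ and an integer $A\ge1$. There are a constant $C$ and a sequence of accuracies $\varepsilon\to0$ with the following property. For each of them, there is a family of normalized programs on a binary tree with $m\ge1/\varepsilon$ scenarios, in which $d$ and the number of stages are at most $(\log(1/\varepsilon))^C$. Every communication method with budget $m^A$ and accuracy $\varepsilon$ on this family uses at least*

$$
\max\{m^{1/3-\delta},\ \varepsilon^{-1/2+\delta}\}
$$

*rounds. The same statement holds for oracle methods.*

*Proof.* Fix an integer $\nu\ge1/\delta$ and let $h\to\infty$. In Theorem 3.4, take $T=h+1$, a power of two $q\in[h^\nu,2h^\nu]$, and $B=q^{4Ah}$. The logarithm in (4) is $O(h\log h)$, whereas $q^{2/\nu}\ge h^2$. For large $h$ it follows that

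$$
n\le q^{3+2/\nu},\qquad m\le n^h\le q^{(3+2/\nu)h},\qquad 1/\varepsilon\le q^{(2+2/\nu)h}.
$$

Hence $B\ge m^A$, and $q^h$ is at least both $m^{1/3-\delta}$ and $\varepsilon^{-1/2+\delta}$. Since $qLN\ge192q^3$, we also have $m\ge1/\varepsilon$.

The branching factor $qLN$ is a power of two. Replace each branching by successive binary branchings, with no decisions at the intermediate nodes. This changes neither the scenario subproblems nor $V$. The new number of stages, $1+\log_2m$, and the dimension $d=hn$ are both polynomial in $h\le\log(1/\varepsilon)$. □

### 3.5 Multistage linear programs

The certificate of Section 3.2 involves only one edge of the tree at a time. It therefore survives a stagewise convexification of the table family, defined as follows.

Give each nonleaf node $v$ a continuous decision $p_v\in\mathbb R^n$. Require $p_{\rm root}$ to lie in the convex hull of the admissible root decisions. For each nonleaf child $w$ of $v$, require $(p_v,p_w)$ to lie in the convex hull of the pairs $(p,p')$ in which $p'$ is admissible at $w$ after $p$. Replace the reward, and the negative of each leaf's penalty, by their concave envelopes.

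The result is a multistage stochastic linear program with $n$ state variables and relatively complete recourse. Each stage depends only on the preceding state. Its polyhedra may have very many facets, and only the last-stage objectives are private.

**Corollary 3.8.** *The optimal value of this linear program is $\lambda\chi$. With the parameters of Theorem 3.4, a communication method with budget $B$ needs at least $q^{T-1}$ rounds to estimate that value within $\varepsilon$ with probability $2/3$ on every such program.*

*Proof.* The policy used for (6) remains feasible and has value at least $\lambda\chi$. Because $\psi_w$ and $\bar\psi_v$ are linear, the three inequalities of Lemma 3.2 extend to the convex hulls and concave envelopes.

Multiply each inequality by the probability of its node ($w$ in (ii) and (iii), the root in (i)) and add them. Since $\bar\psi_v$ is the conditional average of the $\psi_w$, all the linear terms cancel. Every feasible policy therefore has value at most $\lambda\chi$. The proof of Theorem 3.4(a) now applies unchanged. □

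In particular, the bound applies to nested Benders decomposition [3], with any stabilization or cut selection rule, as long as the cuts sent by the leaves fit within the budget. Each batch of last-stage solves counts as one round.

## 4 Conclusions

We have shown that the shallow structure of a scenario tree does not make its Lagrangian bound easy to compute in parallel. For normalized programs in the range of Corollary 3.6, the worst-case number of rounds is $n^{\Theta(T)}$. The obstruction is present in convex problems and does not depend on the choice of master problem. Disaggregate models, adaptive metrics and on-demand accuracy may save much work in practice, but they cannot give a general guarantee of $\mathrm{poly}(d,\log(1/\varepsilon))$ rounds with a polynomial budget.

The result has limits. It concerns high accuracy, since at any fixed accuracy polynomially many rounds suffice. The scenarios in Theorem 3.4(a) have descriptions longer than the communication budget. Some such restriction is unavoidable, because data that fit within the budget can be published in one round. Theorem 3.4(b) covers short descriptions, but only for methods that use a subproblem solver.

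Two questions remain. The first is the exact constant in the exponent of Corollary 3.6. The second is whether exponentially many rounds can be necessary when each stage depends only on a state of fixed dimension. Our construction needs that dimension to grow with the number of stages.
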